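\documentclass{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,dsfont}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{theorem}[definition]{Theorem}

\newcommand{\calD}{\mathcal{D}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calU}{\mathcal{U}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\one}{\mathds{1}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\Ad}{\mathrm{Ad}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\tr}{tr}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\kk}[1]{|#1\rangle\!\rangle}
\newcommand{\bb}[1]{\langle\!\langle #1|}
\newcommand{\dn}[1]{\|#1\|_{\diamond}}
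\newcommand{\Qc}{Q^{\mathrm{cert}}}
\newcommand{\Qd}{Q^{\mathrm{det}}}

\title{The query complexity of telling dissipation from Hamiltonian drift}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Hamiltonian that fluctuates in time can imitate dissipation, and it can also conceal it.
We determine how many queries are needed to detect a Lindblad dissipator of size $\epsilon$ when the Hamiltonian is an unknown function of time with norm at most $L$.
For local jump operators the worst-case answer is $\Theta(\lambda^2)$, where $\lambda=L/\epsilon$, for any number of qubits.
We then classify every individual dissipator.
Distinguishing its semigroup from all bounded Hamiltonians takes $\Theta(\lambda^2)$ queries if the dissipator is self-adjoint, $\Theta(\lambda)$ if it is not self-adjoint but generates mixed-unitary channels, and $\Theta(1)$ otherwise.
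If the unknown Hamiltonian acts under both hypotheses, the cost is $\Theta(\lambda^2)$ for self-adjoint dissipators and $\Theta(\lambda^2/\log\lambda)$ for all others.
We also obtain the tight rates for Hamiltonians with any given number of bounded derivatives.
The lower bounds allow adaptive control, unlimited quantum memory and unlimited evolution time.
\end{abstract}

\tableofcontents

\section{Introduction}
The Hamiltonian of a laboratory device does not stay constant.
Fields fluctuate and calibrations wander, and an average over these changes looks much like decoherence.
The distinction matters in practice, because sufficiently fast control pulses remove a bounded Hamiltonian but do not remove a Lindblad dissipator \cite{VK,AHFB}.

Cai \cite{Cai} formulated the detection of dissipation as a testing problem.
For a time-independent generator $-i[H,\cdot]+\calD$ of strength $L$, with local jump operators of bounded degree, the procedure of \cite{Cai} separates $\calD=0$ from $\|\calD\|_F\ge\epsilon$.
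It uses the optimal evolution time $O(1/\epsilon)$, cut into $O(L^2/\epsilon^2)$ queries.
The second quantity enters the analysis as the number of steps in a product formula.

The same quantity has another interpretation.
Suppose that a qubit evolves under $H(t)=\pm LZ$, with a new random sign after each interval of length $\epsilon/L^2$.
Every realization is unitary, but a slow observer sees dephasing at rate about $\epsilon$.
During one decay time the sign is drawn $L^2/\epsilon^2$ times.
We call an unknown time-dependent Hamiltonian a \emph{drift}, and ask:
\begin{center}
\textit{How many queries does it take to tell a given kind of dissipation from drift?}
\end{center}
We answer this question up to constant factors for every dissipator.

\subsection{Main results}
The system has $n$ qubits and evolves under $-i[H(t),\cdot]+\calD$.
A query exposes a register to these dynamics during a chosen time interval, and successive queries use successive, non-overlapping intervals.
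The tester may do anything between queries.
For an integer $r\ge0$, the drift is promised to satisfy
\[
\|H^{(j)}(t)\|\le L^{j+1}\qquad(0\le j\le r).
\]
The basic case $r=0$ bounds only its norm. Throughout, we write
\[
\lambda:=L/\epsilon,\qquad \kappa:=1+\frac1{2r+1},
\]
so that $\kappa=2$ when $r=0$.

\begin{theorem}[Informal version of Theorem \ref{thm:worst}]\label{thm:worst-inf}
Suppose that $\calD$ is unknown, has jump operators of constant locality, and satisfies $\dn{\calD}\le L$.
Distinguishing $\calD=0$ from $\|\calD\|_F\ge\epsilon$ in the presence of drift takes $\Theta(\lambda^\kappa)$ queries, independently of $n$.
This query count is attained with total evolution time $O(1/\epsilon)$.
\end{theorem}

For $r=0$, both resource bounds of \cite{Cai} therefore survive arbitrary time dependence of $H$, and the query bound becomes optimal.
The lower bound uses the time dependence and makes no claim about constant Hamiltonians.

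Our main theorem identifies which dissipators are hard.
Fix a known $\calD\ne0$, and require the tester to report no dissipation on every pure drift.
In \emph{certification}, it must report dissipation on the semigroup $e^{t\epsilon\calD}$.
In \emph{detection}, it must do so on $\epsilon\calD$ combined with any drift.
Call $\calD$ \emph{mixed unitary} if every $e^{t\calD}$ is a convex combination of unitary channels.
This class contains the dissipators that are self-adjoint for the Hilbert--Schmidt inner product \cite{KM}.

\begin{theorem}[Informal version of Theorem \ref{thm:class}]\label{thm:class-inf}
As $\lambda\to\infty$, the optimal query complexities have the following orders, with constants depending on $\calD$ and $r$.
\begin{center}\upshape
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l|ccc}
Dissipator & Certification & Detection, $r=0$ & Detection, $r\ge1$\\\hline
self-adjoint & $\lambda^\kappa$ & $\lambda^2$ & $\lambda^\kappa$\\
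mixed unitary, not self-adjoint & $\lambda$ & $\lambda^2/\log\lambda$ & $\lambda^\kappa$\\
not mixed unitary & $1$ & $\lambda^2/\log\lambda$ & $\lambda^\kappa$
\end{tabular}
\end{center}
\end{theorem}

Dephasing belongs to the first row and amplitude damping to the third.
An example in the second row is $\calD(\rho)=W\rho W^\dagger-\rho$ with $W=\mathrm{diag}(1,i,-1,-i)$.
Pauli twirling sends every nonzero dissipator to the first row, so the savings in the other rows come from information that twirling discards.

\subsection{Technical overview}
\paragraph{Finite differences of Choi states.}
Under drift, two queries need not implement the same channel, so a purity test can report dissipation where there is none.
We instead prepare the Choi states of $r+1$ consecutive intervals of length $\tau$ and measure a projector that takes their $r$th finite difference coherently.
Drift triggers this projector with probability $O((L\tau)^{2r+2})$, whereas dissipation triggers it with probability of order $\epsilon\tau$.
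Balancing the two gives the exponent $\kappa$.

\paragraph{The imaginary part of the jump matrix.}
To first order, a Hamiltonian moves a Bell state in a direction whose Pauli coordinates are real up to a common phase.
A dissipator is non-self-adjoint exactly when its matrix of Pauli coefficients has an imaginary part.
An observable that reads this part responds to drift only at third order in $L\tau$.
This gives certification with $O(\lambda)$ queries.
In detection, drift still adds variance to the observable.
Bessel's inequality for the Haar basis shows that a bounded drift cannot add its full variance at many time scales at once, and choosing a scale at random saves a factor $\log\lambda$.

\paragraph{Imitating a dissipator.}
For the certification lower bounds, we divide time into slots and apply an independent random pulse in each.
The pulses reproduce the semigroup over any run of whole slots.
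A tester gains only by interrupting a slot, and each interruption gains at most the order of the mean squared pulse angle.
Self-adjoint dissipators admit pulses of small angle, which fit into very short slots.
General mixed-unitary dissipators admit rare pulses of large angle, which need slots of length about $1/L$.

\paragraph{Masking a dissipator.}
For the detection lower bound, we use the same random drift under both hypotheses.
It contains fresh randomness at every dyadic scale, so every query that is not too short acquires a depolarizing component.
The effect of $\calD$ can then be written as a small bias in a classical random choice of channel, which reduces the problem to distinguishing coins.

\subsection{Related work}
\paragraph{Testing dissipation.}
Bao, Cai and Shang \cite{BCS} extended \cite{Cai} to tolerant testing, removed the degree assumption, and found the optimal evolution time.
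Our probe of order zero is their preparation of the jump state, and they also compare the jump rate with $\|\calD\|_F$ for local jumps.
Salzmann, Lami, Plenio and Huelga \cite{SLPH} study error exponents and temporal resolution for discriminating two given Lindbladians.
These three works assume time-independent generators.
Learning algorithms for local time-dependent dynamics appear in \cite{FMRW}.
Our drift need not be local, and we do not try to learn it.

\paragraph{Dynamical decoupling.}
The closest conceptual predecessor is the proposal of Arenz, Hillier, Fraas and Burgarth \cite{AHFB} to separate intrinsic Lindblad decoherence from Hamiltonian coupling by fast pulses.
They observe that the necessary pulse rate depends on the Hamiltonian model.
The scale $L^2/\epsilon^2$ in our upper bound for $r=0$ is also the one suggested by the random decoupling bounds of Viola and Knill \cite{VK}.
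Our lower bounds cover all control strategies.

\paragraph{Classical noise models.}
K\"ummerer and Maassen \cite{KM} characterized mixed-unitary semigroups in terms of diffusive rotations and Poisson kicks.
The relation between self-adjoint generators and classical white noise is discussed in \cite{Decay}; see also \cite{FGNV}.
The three classes in Theorem \ref{thm:class-inf} are thus familiar.
To our knowledge, their query complexities have not been determined before.

\paragraph{Statistical methods.}
Removing a smooth trend by differences is standard in variance estimation \cite{HKT}, and comparing adjacent time averages at several scales underlies the Allan variance \cite{Allan}.
Our mask for $r=0$ is a bounded variant of the description of $1/f$ noise by fluctuators with log-uniform switching rates \cite{PGFA}.
Lemma \ref{lem:coins} is an instance of the classical simulation method of quantum metrology \cite{Mat,DKG}.

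\subsection{Outlook}
\paragraph{Time versus queries.}
The test that saves a logarithm spends more than $O(1/\epsilon)$ evolution time.
We do not know the full tradeoff between these resources.

\paragraph{Uniform bounds.}
Theorem \ref{thm:class-inf} concerns a fixed dissipator.
Bounds uniform in $\calD$ would describe the crossover between its rows and the dependence on dimension.

\section{Preliminaries}
Let $d=2^n$, and let $\calP_n$ be the set of Pauli strings.
We write $\|X\|$ for the operator norm, $\tr X:=d^{-1}\Tr X$, $\|X\|_2:=(\tr X^\dagger X)^{1/2}$, and $\Ad_W(\rho):=W\rho W^\dagger$.
Taking the principal logarithm and removing its trace shows that every unitary $W$ satisfies
\begin{equation}\label{eq:log}
\Ad_W=\Ad_{e^{-iX}}\quad\text{for some traceless Hermitian $X$ with }\|X\|\le\pi\|W-\one\|.
\end{equation}

\subsection{Superoperators}
Let $\ket\Phi$ be the maximally entangled state of two $n$-qubit registers, and put $\Phi:=\ket\Phi\bra\Phi$ and $\Pi:=\one-\Phi$.
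The vector $\kk X:=(X\otimes\one)\ket\Phi$ has norm $\|X\|_2$.
The vectors $\kk P$, $P\in\calP_n$, form the Bell basis, and complex conjugation always refers to this basis.
In particular, $\kk X$ is real when $X$ is Hermitian.

The Choi operator of a superoperator $\calE$ is $J(\calE):=(\calE\otimes\id)(\Phi)$.
The normalized Frobenius norm $\|\calE\|_F$ equals $(\Tr J(\calE)^\dagger J(\calE))^{1/2}$, so
$\|\calE\|_F\le\|J(\calE)\|_1\le\dn\calE$, where $\|\cdot\|_1$ is the usual trace norm.

\subsection{Lindbladian dynamics with drift}
A dissipator is a map
$\calD(\rho)=\sum_a\big(L_a\rho L_a^\dagger-\frac12\{L_a^\dagger L_a,\rho\}\big)$
with traceless jump operators.
It is $k$-local if each $L_a$ can be chosen to act on at most $k$ qubits.
Define
\[
\alpha:=\Pi J(\calD)\Pi=\sum_a\kk{L_a}\bb{L_a},\qquad \Gamma:=\Tr\alpha,\qquad g:=\dn\calD.
\]
The jump matrix $\alpha$ determines $\calD$, through
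$\calD(\rho)=\sum_{P,P'}\alpha_{P,P'}(P\rho P'-\frac12\{P'P,\rho\})$.
We have $\bra\Phi J(\calD)\ket\Phi=-\Gamma$, and a $k$-local operator satisfies $\|L_a\|^2\le2^k\|L_a\|_2^2$.
Hence every $k$-local dissipator obeys
\begin{equation}\label{eq:norms}
\Gamma\le\|\calD\|_F\le g\le2\sum_a\|L_a\|^2\le2^{k+1}\Gamma.
\end{equation}

\begin{lemma}\label{lem:S}
If $\calD$ is self-adjoint, then $\calD=-\frac12\sum_a[A_a,[A_a,\cdot]]$ for Hermitian operators $A_a$.
Otherwise there is an observable $S=\Pi S\Pi$, with eigenvalues in $\{-1,0,1\}$, such that
\[
\chi:=\Tr(S\alpha)>0,\qquad \bb XS\kk X=0\quad\text{for every Hermitian }X.
\]
\end{lemma}
\begin{proof}
We have $\Pi J(\calD^\dagger)\Pi=\sum_a\kk{L_a^\dagger}\bb{L_a^\dagger}=\bar\alpha$, so self-adjointness makes $\alpha$ real.
If $\alpha$ is real, its real eigenvectors give Hermitian jump operators.
These give the stated formula, which is self-adjoint.

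In the remaining case $A:=(\alpha-\bar\alpha)/2$ is nonzero.
Put $S:=\mathrm{sign}(A)$, with $\mathrm{sign}(0)=0$.
Since $\bar A=-A$, we get $S^T=\bar S=-S$.
Thus $\Tr(SR)=0$ for every symmetric matrix $R$, including $\kk X\bb X$ and $\alpha+\bar\alpha$.
It follows that $\Tr(S\alpha)=\Tr(SA)=\|A\|_1>0$.
\end{proof}

\begin{definition}
The class $\calH_0(L)$ consists of the measurable Hermitian-valued functions $H$ on $[0,\infty)$ with $\|H(t)\|\le L$.
For $r\ge1$, the class $\calH_r(L)$ consists of those that are $C^r$ and satisfy $\|H^{(j)}(t)\|\le L^{j+1}$ for $0\le j\le r$.
\end{definition}

The process $(H,\calD)$ has generator $-i[H(t),\cdot]+\calD$.
Write $\calE_{s,t}$ for its evolution channel on $[s,t]$, and $\calU_{s,t}=\Ad_{U_{s,t}}$ for that of $(H,0)$.

\begin{lemma}\label{lem:short}
Let $H\in\calH_0(L)$, $g\le L$ and $\tau=t-s$. Then $\|U_{s,t}-\one\|\le L\tau$, and
\[
\dn{\calE_{s,t}-\id}\le3L\tau,\qquad
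\dn{\calE_{s,t}-\calU_{s,t}}\le g\tau,\qquad
\dn{\calE_{s,t}-\calU_{s,t}-\tau\calD}\le3gL\tau^2.
\]
\end{lemma}
\begin{proof}
The bounds on $U_{s,t}-\one$ and $\calE_{s,t}-\id$ follow by integrating the evolution equations.
Duhamel's formula gives
$\calE_{s,t}-\calU_{s,t}=\int_s^t\calU_{x,t}\calD\calE_{s,x}\,dx$.
The integrand has norm at most $g$ and is within $3gL\tau$ of $\calD$.
\end{proof}

\subsection{Access model}
A tester has a random seed, a classical record, and a quantum memory of any finite size.
For its $q$th query, it uses the seed and record to choose an interval $[s_q,t_q]$ with $s_q\ge t_{q-1}$, where $t_0=0$.
It sends an $n$-qubit register through $\calE_{s_q,t_q}$, applies an arbitrary instrument with finitely many outcomes to all its registers, and records the outcome.
Taking $s_q=t_{q-1}$ gives an instantaneous control pulse.
The total evolution time is $\sum_q(t_q-s_q)$.
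The drift is fixed before the experiment and does not react to the tester.

\begin{definition}
A tester is \emph{sound} for $\calH_r(L)$ if it reports dissipation with probability at most $1/3$ on $(H,0)$ for every $H\in\calH_r(L)$.
Let $\Qc_r(\calD,L)$ be the least number of queries with which a sound tester can report dissipation with probability at least $2/3$ on $(0,\calD)$.
Define $\Qd_r(\calD,L)$ by requiring this on $(H,\calD)$ for every $H\in\calH_r(L)$.
\end{definition}

Clearly $1\le\Qc_r\le\Qd_r$.
Rescaling time shows that each quantity has the same value at $(\epsilon\calD,L)$ as at $(\calD,L/\epsilon)$.
Our lower bounds draw $H$ at random and bound the distinguishing advantage for each fixed seed.

\subsection{Probability tools}
The affinity of two discrete distributions is $F(p,p'):=\sum_x\sqrt{p(x)p'(x)}$.
Their total variation distance is at most $\sqrt{1-F^2}$.

\begin{lemma}\label{lem:affinity}
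Consider two laws on finite sequences.
Suppose that, given any common past, the conditional laws of the next entry agree, except at $Q$ specified positions where their affinity is at least $1-\delta\ge0$.
Then the total variation distance between the laws is at most $\sqrt{2Q\delta}$.
\end{lemma}
\begin{proof}
Summing over the entries from last to first gives $F\ge(1-\delta)^Q$.
\end{proof}

\section{A Bell-sampling primitive that cancels drift}
Fix an integer $\nu\ge0$ and set $c_j:=(-1)^j\binom\nu j\binom{2\nu}{\nu}^{-1/2}$, so that $\sum_{j=0}^\nu c_j^2=1$.
The formula
\[
V\ket y:=\sum_{j=0}^\nu c_j\ket\Phi^{\otimes j}\ket y\ket\Phi^{\otimes(\nu-j)}
\]
defines an isometry on the range of $\Pi$, because its summands are orthogonal.

A \emph{probe of order $\nu$ and step $\tau$} queries the intervals $[s+j\tau,s+(j+1)\tau]$, $0\le j\le\nu$, each on one half of a fresh copy of $\ket\Phi$.
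It then measures the projector $VV^\dagger$, and we call a positive outcome a \emph{click}.
Let $\calE_j$ and $U_j$ be the channel and the drift unitary of the $j$th interval, and define
\[
\sigma:=V^\dagger\Big(\bigotimes_jJ(\calE_j)\Big)V,\qquad
\ket v:=V^\dagger\bigotimes_j\kk{U_j}=\sum_jc_j\Big(\prod_{l\ne j}\tr U_l\Big)\Pi\kk{U_j}.
\]
A click has probability $\Tr\sigma$, and undoing $V$ after a click leaves the state $\sigma/\Tr\sigma$.
The next lemma separates the contributions of drift and dissipation to $\sigma$.

\begin{lemma}\label{lem:probe}
There is a constant $C_\nu$, depending only on $\nu$, such that for $H\in\calH_0(L)$, $g\le L$ and $L\tau\le1/2$,
\[
\big\|\sigma-\ket v\bra v-\tau\alpha\big\|_1\le C_\nu gL\tau^2.
\]
If also $H\in\calH_\nu(L)$, then $\|v\|\le C_\nu(L\tau)^{\nu+1}$.
\end{lemma}
\begin{proof}
Expand $\bigotimes_jJ(\calE_j)-\bigotimes_jJ(\Ad_{U_j})$ as a telescoping sum.
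In its $j$th term, replace the factor $J(\calE_j-\Ad_{U_j})$ by $\tau J(\calD)$, and then replace each other factor by $\Phi$.
By Lemma \ref{lem:short}, each replacement costs at most $3gL\tau^2$ in trace norm.
The first claim now follows from
\[
V^\dagger\big(\Phi^{\otimes j}\otimes J(\calD)\otimes\Phi^{\otimes(\nu-j)}\big)V=c_j^2\alpha.
\]

For the second claim, put $U(x):=U_{x,x+\tau}$ and $u(x):=\tr U(x)$.
The $m$th Dyson term of $U(x)$ integrates a product $H(x+y_m)\cdots H(x+y_1)$ over a simplex of volume $\tau^m/m!$.
For $l\le\nu$, its $l$th derivative in $x$ has norm at most $(mL)^l(L\tau)^m/m!$.
Summing over $m\ge1$ gives
\[
\|(U-\one)^{(l)}(x)\|=O(L^{l+1}\tau),\qquad0\le l\le\nu.
\]
Since $|u|\ge1/2$, we also have $|(1/u)^{(l)}|=O(L^l)$.
By the product rule, $f(x):=\Pi\kk{U(x)-\one}/u(x)$ satisfies $\|f^{(\nu)}\|=O(L^{\nu+1}\tau)$.
Finally,
\[
\ket v=\Big(\prod_l\tr U_l\Big)\sum_jc_jf(s+j\tau).
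\]
The prefactor has modulus at most one.
The sum is a normalized $\nu$th finite difference, so its norm is at most $\tau^\nu\sup_x\|f^{(\nu)}(x)\|$.
\end{proof}

\section{Detection and certification algorithms}
\subsection{Unknown local dissipators}
For a local dissipator it suffices to wait for a single click.

\medskip\noindent
\fbox{\begin{minipage}{\dimexpr\linewidth-2\fboxsep-2\fboxrule\relax}
\textbf{Algorithm description.}

\textit{Inputs:} $L$, $\epsilon\le L$, the locality $k$ and the smoothness $r$.
\begin{enumerate}
\item Set $\gamma:=2^{-k-1}\epsilon$ and $\tau:=(c/L)(\gamma/L)^{1/(2r+1)}$, where $c=c(k,r)\le1/2$ is a small positive constant.
\item Run $N:=\lceil4/(\gamma\tau)\rceil$ consecutive probes of order $r$ and step $\tau$.
\item Report dissipation if and only if some probe clicks.
\end{enumerate}
\end{minipage}}

\begin{lemma}\label{lem:upper}
This tester is sound for $\calH_r(L)$.
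It reports dissipation with probability at least $2/3$ whenever $H\in\calH_r(L)$ and $\calD$ is $k$-local with $\|\calD\|_F\ge\epsilon$ and $g\le L$.
It uses $O((L/\epsilon)^\kappa)$ queries and evolution time $O(1/\epsilon)$, with constants depending only on $k$ and $r$.
\end{lemma}
\begin{proof}
Note that $\gamma\tau\le L\tau\le c$ and $N\le5/(\gamma\tau)$.
If $\calD=0$, Lemma \ref{lem:probe} bounds the probability of any click by
\[
NC_r^2(L\tau)^{2r+2}=NC_r^2c^{2r+1}\gamma\tau\le5C_r^2c\le1/3
\]
for small $c$.
In the dissipative case, \eqref{eq:norms} gives $\Gamma\ge\gamma$ and $g\le2^{k+1}\Gamma$.
Each probe therefore clicks with probability at least
\[
\Gamma\tau-C_rgL\tau^2\ge\Gamma\tau(1-2^{k+1}C_rc)\ge\gamma\tau/2.
\]
For a fixed drift the probes are independent, so the probability of no click is at most $e^{-2}$.
The query count is $(r+1)N$ and the time is $(r+1)N\tau$.
\end{proof}

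\subsection{Certification without self-adjointness}
In the rest of this section, $\calD$ is fixed, $L\to\infty$, and constants may depend on $\calD$.

\begin{lemma}\label{lem:cert}
If $\calD$ is not mixed unitary, then $\Qc_r(\calD,L)=O(1)$.
If $\calD$ is not self-adjoint, then $\Qc_r(\calD,L)=O(L)$.
\end{lemma}
\begin{proof}
Suppose that $e^{t\calD}$ is not a mixture of unitary channels.
The Choi states of such mixtures form a compact convex set.
Hence some observable has positive expectation on $J(e^{t\calD})$ and nonpositive expectation on every $J(\Ad_W)$.
Measure it on the Choi states of a constant number of intervals of length $t$.
Hoeffding's inequality proves the first claim.

For the second, take $S$ and $\chi$ from Lemma \ref{lem:S}, and set
\[
\beta:=\chi/\Gamma\in(0,1],\qquad\tau:=\frac{\beta}{8\pi L},\qquad m:=\lceil64/\beta^2\rceil.
\]
Run $N:=\lceil12m/(\Gamma\tau)\rceil=O(L)$ probes of order zero and step $\tau$, measuring $S$ after each click.
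Report dissipation if there are at least $m$ clicks and the first $m$ measured values have average at least $\beta/2$.

Under a pure drift, $\sigma=\ket v\bra v$ with $\ket v=\Pi\kk{U_0}$.
Apply \eqref{eq:log} to $U_0$, obtaining $X$ with $\|X\|\le\theta:=\beta/8$.
Since $|e^{-ix}-1+ix|\le x^2/2$, the vector $\ket v$ equals $\kk X+\ket z$ up to a phase, where $\|z\|\le\theta\|X\|_2/2$.
Using $\bb XS\kk X=0$, we obtain
\[
|\bra vS\ket v|\le(\theta+\theta^2/4)\|X\|_2^2
\le\frac{\theta+\theta^2/4}{(1-\theta/2)^2}\|v\|^2\le\frac\beta4\|v\|^2.
\]
Given the pattern of clicks, the measured values are thus independent, lie in $[-1,1]$, and have means at most $\beta/4$.
By Hoeffding's inequality, the tester errs with probability at most $e^{-m\beta^2/32}<1/6$.

Under $(0,\calD)$, apply Lemma \ref{lem:probe} with $g$ in place of $L$.
It gives $\sigma=\tau\alpha+O(\tau^2)$.
For large $L$, a click therefore has probability at least $\Gamma\tau/2$, and the measured value has mean at least $3\beta/4$.
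Markov's inequality for the waiting time shows that fewer than $m$ clicks occur with probability at most $1/6$.
Hoeffding's inequality bounds the remaining error by $1/6$.
\end{proof}

\subsection{Detection at a random time scale}
When drift accompanies the dissipator, most clicks may be caused by the drift.
We reduce their number by randomizing the step.

\begin{lemma}\label{lem:haar}
If $\calD$ is not self-adjoint, then $\Qd_0(\calD,L)=O(L^2/\log L)$.
\end{lemma}
\begin{proof}
Choose the unit of time so that $g=1$.
The interval $[L^{-7/4},L^{-5/3}]$ contains $K=\Theta(\log L)$ integer powers of two.
In round $q$, choose one of them uniformly as $\tau$.
Divide $[q-1,q]$ into intervals of length $2\tau$, choose one of these uniformly, and call it $I$.
Run a probe of order one on $I$.
If it clicks, measure $S$ and let $Y_q$ be the result divided by $\tau$.
Otherwise let $Y_q=0$.

Let $B_I$ be the integral of $H$ over the left half of $I$ minus its integral over the right half.
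It is Hermitian and has norm at most $2L\tau$.
The first-order Dyson expansion gives
$\ket v=-i\Pi\kk{B_I}/\sqrt2+O(L^2\tau^2)$.
By Lemma \ref{lem:S},
\[
\bra vS\ket v=O(L^3\tau^3),\qquad\|v\|^2\le\|B_I\|_2^2+O(L^4\tau^4).
\]
For the process $(H,b\calD)$ with $b\in\{0,1\}$, Lemma \ref{lem:probe} now yields
\begin{align*}
\EE[Y_q\mid I]&=\tau^{-1}\Tr(S\sigma)=b\chi+O(L^3\tau^2+L\tau)=b\chi+O(L^{-1/3}),\\
\EE[Y_q^2\mid I]&\le\tau^{-2}\Tr\sigma\le\tau^{-2}\|B_I\|_2^2+O(L^4\tau^2+\tau^{-1}+L)
=\tau^{-2}\|B_I\|_2^2+O(L^{7/4}).
\end{align*}
The matrices $B_I/\sqrt{|I|}$ are coefficients of $H$ in the orthonormal Haar basis of $[q-1,q]$.
Each admissible $I$ is chosen with probability $|I|/K$.
Bessel's inequality therefore gives
\[
\EE\big[\tau^{-2}\|B_I\|_2^2\big]=\frac4K\sum_I\frac{\|B_I\|_2^2}{|I|}
\le\frac4K\int_{q-1}^q\|H(t)\|_2^2\,dt\le\frac{4L^2}K.
\]
For every fixed drift, the $Y_q$ are independent, with means $b\chi+O(L^{-1/3})$ and variances $O(L^2/\log L)$.
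Average $O(L^2/\log L)$ of them and compare the result with $\chi/2$.
Chebyshev's inequality bounds the error probability by $1/3$.
\end{proof}

\section{Optimality of the query bounds}
Fix a smooth function $\varphi\ge0$, compactly supported in $(0,1)$, with integral one.
Put $M:=\max_{j\le r}\|\varphi^{(j)}\|_\infty\ge1$.
For an interval $I=[x,x+h)$, write $\varphi_I(t):=\varphi((t-x)/h)$.

\subsection{Imitating dissipation}
\begin{lemma}\label{lem:imitate}
Let $h,\eta>0$, and let $X$ be a random Hermitian matrix that takes finitely many values, all satisfying
\begin{equation}\label{eq:pulse}
M\|X\|\le\min\{Lh,(Lh)^{r+1}\}.
\end{equation}
Put $\Psi:=\EE\,\Ad_{e^{-iX}}$, and suppose that
\[
gh\le\eta,\qquad\|\EE X\|+\EE\|X\|^2\le\eta,\qquad\sup_{m\ge0}\dn{\Psi^m-e^{mh\calD}}\le\eta.
\]
Then $\Qc_r(\calD,L)\ge1/(12\eta)$.
\end{lemma}
\begin{proof}
Partition $[0,\infty)$ into slots $I$ of length $h$, draw independent copies $X_I$ of $X$, and let
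\[
H(t):=h^{-1}\sum_I\varphi_I(t)X_I.
\]
Condition \eqref{eq:pulse} puts every realization in $\calH_r(L)$.
We compare $(H,0)$, averaged over $H$, with $(0,\calD)$.

Consider a tester with $Q$ queries and a fixed seed.
Keep a dummy register in the device whenever no query is running.
The tester then acts only at the at most $2Q$ endpoints of its queries, and its record always determines the time of its next action.
Split the experiment into \emph{phases}.
A phase starts at a slot boundary and consists of $m\ge0$ slots without an action, followed by the slot containing the next action.
The number $m$ is determined by the record at the start of the phase.
After padding with trivial phases, there are $2Q$ of them.

For each value of the record, the unnormalized state at the start of a phase depends only on earlier slots.
The matrices $X_I$ used in the phase can therefore be averaged independently of that state.
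Over its first $m$ slots, the two processes apply $\Psi^m$ and $e^{mh\calD}$, which differ by at most $\eta$.

Only finitely many action times are possible in the last slot.
Inserting identity operations where the record calls for no action, we can write the effect of this slot under the drift as
\[
\mathcal C(X)=\mathcal C_l\,\Ad_{e^{-i\delta_lX}}\,\mathcal C_{l-1}\cdots\Ad_{e^{-i\delta_1X}}\,\mathcal C_0,
\qquad\delta_j\ge0,\quad\sum_j\delta_j=1.
\]
Here the $\mathcal C_j$ are channels on the device register, the memory and the record, and they do not depend on $X$.
The derivative of $u\mapsto\mathcal C(uX)$ at zero is linear in $X$ and has diamond norm at most $2\|X\|$.
The second derivative has norm at most $4\|X\|^2$ for every real $u$.
Taylor's formula gives
\[
\dn{\EE\,\mathcal C(X)-\mathcal C(0)}\le2\|\EE X\|+2\EE\|X\|^2\le2\eta.
\]
Under $(0,\calD)$, the effect of the same slot is within $gh\le\eta$ of $\mathcal C(0)$.

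The two versions of each phase are thus within $4\eta$ in diamond norm.
Replacing them one at a time changes any output probability by at most $\frac12\cdot2Q\cdot4\eta$.
A successful tester needs this to be at least $1/3$.
\end{proof}

We apply this lemma with three choices of pulse.

\begin{lemma}\label{lem:pulses}
Let $\calD\ne0$.
\begin{enumerate}
\item If $\calD=\sum_{P\ne\one}\alpha_{P,P}(\Ad_P-\id)$ is Pauli diagonal, then $\Qc_r(\calD,L)=\Omega((L/\Gamma)^\kappa)$, with a constant depending only on $r$.
\item If $\calD$ is self-adjoint, then $\Qc_r(\calD,L)=\Omega(L^\kappa)$.
\item If $\calD$ is mixed unitary, then $\Qc_r(\calD,L)=\Omega(L)$.
\end{enumerate}
In the last two statements, $L\to\infty$ and the constants depend on $\calD$ and $r$.
\end{lemma}
\begin{proof}
\emph{Pauli-diagonal case.}
Define $h$ by $(Lh)^{2r+1}=3M^2\Gamma/L$.
If $Lh>1$, then $L/\Gamma<3M^2$ and the bound $\Qc_r\ge1$ suffices, so assume $Lh\le1$.
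The semigroup applies random Paulis at Poisson rate $\Gamma$.
Thus $e^{h\calD}=\sum_Pp_P\Ad_P$ with $0<p:=1-p_\one\le\Gamma h$.
Put $\theta:=\arcsin\sqrt p$.
For each $P\ne\one$, let $X$ take each of the values $\pm\theta P$ with probability $p_P/(2p)$.
Then $\EE X=0$ and $\Psi=e^{h\calD}$ exactly.
Moreover $\theta^2\le3\Gamma h=(Lh)^{2r+2}/M^2$ and $g\le2\Gamma$.
Lemma \ref{lem:imitate} applies with $\eta=3\Gamma h=O((\Gamma/L)^\kappa)$.

\emph{Self-adjoint case.}
Take nonzero $A_a$ as in Lemma \ref{lem:S}, and put $G:=\sum_a\|A_a\|^2$.
Define $h$ by $(Lh)^{2r+1}=M^2G/L$, so that $h=\Theta(L^{-\kappa})$.
Let $X$ take each of the values $\pm\sqrt{Gh}\,A_a/\|A_a\|$ with probability $\|A_a\|^2/(2G)$.
Then \eqref{eq:pulse} holds for large $L$, with $\EE X=0$ and $\|X\|^2=Gh$.
The odd Taylor terms of $\Psi$ cancel, and its quadratic term is $h\calD$.
Hence $\dn{\Psi-e^{h\calD}}=O(h^2)$.

It remains to control arbitrarily many slots.
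The identity $\tr(Y^\dagger\calD(Y))=-\frac12\sum_a\|[A_a,Y]\|_2^2$ shows that $\calD$ is negative semidefinite and that its kernel is the commutant of the $A_a$.
Let $\mathcal K$ be the orthogonal projection onto this kernel.
Then $\Psi\mathcal K=e^{h\calD}\mathcal K=\mathcal K$, and $\dn{e^{t\calD}-\mathcal K}=O(e^{-\omega t})$ for some $\omega>0$.
Therefore
\[
\Psi^m-e^{mh\calD}=\sum_{j=0}^{m-1}\Psi^{m-1-j}(\Psi-e^{h\calD})(e^{jh\calD}-\mathcal K)
\]
has norm $O(h^2\sum_{j\ge0}e^{-\omega jh})=O(h)$, uniformly in $m$.
Lemma \ref{lem:imitate} applies with $\eta=O(h)$.

\emph{Mixed-unitary case.}
Take $h:=2\pi M/L$.
Write $e^{h\calD}=\EE\,\Ad_W$ as a finite mixture, with phases chosen so that $\tr W\ge0$.
Then
\[
\EE\|W-\one\|_2^2=2\EE[1-\tr W]\le2\EE[1-(\tr W)^2]
=2\big(1-\bra\Phi J(e^{h\calD})\ket\Phi\big)\le2gh.
\]
Obtain $X$ from $W$ by \eqref{eq:log}.
We have $\|X\|\le2\pi$, which gives \eqref{eq:pulse}, and $\EE\|X\|^2\le2\pi^2dgh$.
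Also $\Psi=e^{h\calD}$, so Taylor's formula gives
\[
\dn{[\EE X,\cdot]}\le\dn{\Psi-\id}+2\EE\|X\|^2=O(h).
\]
The map $Y\mapsto[Y,\cdot]$ is injective on traceless matrices, so $\|\EE X\|=O(h)$.
Lemma \ref{lem:imitate} applies with $\eta=O(1/L)$.
\end{proof}

\subsection{Masking dissipation}
We first show that two nearby channels differ only by a biased coin when one of them is sufficiently noisy.
Let $\mathcal Z(\rho):=\Tr(\rho)\one/d$ be the completely depolarizing channel, for which $J(\mathcal Z)=\one/d^2$.

\begin{lemma}\label{lem:coins}
Let $\calN_0,\calN_1$ be channels with $J(\calN_0)\succeq\mu\one$ and $\dn{\calN_1-\calN_0}\le\xi$, where $0<\xi\le\mu$.
Then they are mixtures of the same three channels, with weight vectors of affinity at least $1-d^2\xi^2/(2\mu)$.
\end{lemma}
\begin{proof}
With $p:=d^2\mu\le1$, we can write $\calN_0=(1-p)\calR+p\mathcal Z$ for a channel $\calR$.
The maps $\calS_\pm:=\mathcal Z\pm(\calN_1-\calN_0)/(d^2\xi)$ preserve trace and have positive semidefinite Choi operators.
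For $x:=\xi/\mu$ and $b\in\{0,1\}$,
\[
\calN_b=(1-p)\calR+\frac p2(1+bx)\calS_++\frac p2(1-bx)\calS_-.
\]
The affinity is $1-p+\frac p2(\sqrt{1+x}+\sqrt{1-x})\ge1-px^2/2$.
\end{proof}

In the rest of this subsection, $g=1$, $L$ is large, and constants depend only on $d$ and $r$.
Set
\[
w:=\frac1{4dL},\qquad K:=\Big\lceil\frac{\log_2L}{2r+1}\Big\rceil,\qquad
\zeta:=\begin{cases}L/\sqrt K,&r=0,\\L2^{-rK},&r\ge1.\end{cases}
\]
Thus $\zeta^2=\Theta(L^2/\log L)$ for $r=0$, and $\zeta^2=\Theta(L^\kappa)$ for $r\ge1$.
In both cases,
\begin{equation}\label{eq:zeta}
\zeta\le L,\qquad w2^{-K}\le\zeta^{-2}.
\end{equation}

For $0\le j\le K$, partition $[0,\infty)$ into \emph{tiles of level $j$}, each of length $w2^{-j}$.
Give every tile an independent label $X_I$, uniform on the $d^2$ matrices in $\{0\}\cup(\calP_n\setminus\{\one\})$.
The random drift is defined as follows.
\begin{itemize}
\item For $r=0$, declare all tiles of level zero active, and declare each other tile active independently with probability $1/(4K)$.
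Set $H(t):=LX_I$, where $I$ is the smallest active tile containing $t$.
\item For $r\ge1$, put $c_*:=1/(3M(4d)^r)$ and
\[
H(t):=c_*L\sum_{\mathrm{level}(I)=0}\varphi_I(t)X_I+c_*\zeta\sum_{\mathrm{level}(I)\ge1}\varphi_I(t)X_I.
\]
\end{itemize}
Every realization lies in $\calH_r(L)$.
This is immediate for $r=0$.
For $r\ge1$ and $0\le l\le r$, it follows from
\[
\|H^{(l)}(t)\|\le c_*LMw^{-l}\Big(1+2^{-rK}\sum_{j=1}^K2^{jl}\Big)\le3c_*LM(4dL)^l\le L^{l+1}.
\]
The \emph{data} of a tile are its label and, when $r=0$, its activity.
They affect $H$ only on that tile.

\begin{lemma}\label{lem:floor}
There is a constant $c>0$ with the following property.
Let $I\subseteq[s,t]$ be a tile.
Fix the data of all tiles not contained in $I$, and average over the others.
Then $\EE J(\calU_{s,t})\succeq c\zeta^2|I|^2\one$.
If $I$ has level zero, then also $\EE J(\calU_{s,t})\succeq c\one$.
\end{lemma}
\begin{proof}
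The evolution before and after $I$ is fixed, and it conjugates the Choi state by a unitary.
We may therefore assume that $[s,t]$ is the closure of $I$.

First fix all data except $X_I$.
On $I$ we have $H(t)=H_0(t)+f(t)X_I$, where $H_0$ and $f\ge0$ do not depend on $X_I$.
Put $\theta:=\int_If$ and $\ell:=L|I|$, so that $\theta\le\ell\le1/(4d)$.
Write $U(X)$ for the unitary obtained when $X_I=X$.
We claim that
\begin{equation}\label{eq:floor}
\EE_X\kk{U(X)}\bb{U(X)}\succeq\frac{\theta^2}{8d^4}\one.
\end{equation}
We may assume $\theta>0$.
Duhamel's formula gives $\|U(P)-U(0)+i\theta P\|\le\theta\ell$ for $P\ne\one$.
Consequently, each of the vectors
\[
\ket{e_\one}:=\kk{U(0)},\qquad\ket{e_P}:=\frac i\theta\kk{U(P)-U(0)}\quad(P\ne\one)
\]
is within $\ell$ of the corresponding Bell basis vector.
For a unit vector $y$, put $z_X:=\langle y\kk{U(X)}$. Then
\[
\frac14\le(1-d\ell)^2\le\sum_P|\langle y|e_P\rangle|^2
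\le|z_0|^2+\frac2{\theta^2}\sum_{P\ne\one}(|z_P|^2+|z_0|^2)
\le\frac{2d^2}{\theta^2}\sum_X|z_X|^2.
\]
Since $X$ is uniform on $d^2$ values, this proves \eqref{eq:floor}.

It remains to bound $\EE\theta^2$.
For $r\ge1$, we have $\theta=c_*L|I|$ at level zero and $\theta=c_*\zeta|I|$ otherwise.
For $r=0$, smaller active tiles cover an expected fraction at most $1/4$ of $I$.
With probability at least $1/2$ they cover at most half of it.
If in addition $I$ is active, which is an independent event, then $\theta\ge L|I|/2$.
Thus $\EE\theta^2\ge L^2|I|^2/(32K)$ at every level, and $\EE\theta^2\ge L^2w^2/8$ at level zero.
Both assertions follow because $Lw=1/(4d)$.
\end{proof}

For a query interval, call a tile \emph{inner} if it is contained in the interval.
Call it \emph{outer} if it is not inner but overlaps the interval in positive length.

\begin{lemma}\label{lem:query}
There is a threshold $\tau_*=O(\zeta^{-2})$ with the following property.
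Consider a query of length $\tau>\tau_*$ and fix its outer data.
Let $\calN_b$ be its channel under $(H,b\calD)$, averaged over the inner data.
Then $\calN_0$ and $\calN_1$ are mixtures of the same three channels, with weights of affinity at least $1-O(\zeta^{-2})$.
The constants do not depend on the query or the outer data.
\end{lemma}
\begin{proof}
Take $\tau_*:=\max\{2,16/c\}\zeta^{-2}$, with $c$ from Lemma \ref{lem:floor}.

Suppose first that $\tau\le2w$.
By \eqref{eq:zeta}, some level has tile length in $(\tau/4,\tau/2]$, and the query contains a tile of that level.
By Lemmas \ref{lem:floor} and \ref{lem:short}, we can apply Lemma \ref{lem:coins} with $\mu=c\zeta^2\tau^2/16$ and $\xi=\tau$.
Indeed, $\xi\le\mu$ because $\tau>\tau_*$, and $\xi^2/\mu=16/(c\zeta^2)$.

Suppose next that $\tau>2w$.
The query contains $m\ge1$ tiles of level zero, so we can take $\mu=c$.
The data within different tiles of level zero are independent.
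Hence $\calN_b=\mathcal B_b\Psi_b^m\mathcal A_b$, where $\Psi_b$ is the averaged channel of one such tile, and $\mathcal A_b,\mathcal B_b$ are the channels of the two end pieces.
Changing $b$ changes each of $\Psi_b,\mathcal A_b,\mathcal B_b$ by at most $w$.

By Lemma \ref{lem:floor}, $\Psi_0=(1-p)\calR+p\mathcal Z$ with $p=d^2c$ and $\calR$ a channel.
All outputs of $\Psi_1-\Psi_0$ are traceless.
The channel $\calR$ preserves this property, and $\mathcal Z$ annihilates traceless matrices.
Therefore
\[
\Psi_1^m-\Psi_0^m=\sum_{j=0}^{m-1}\Psi_0^j(\Psi_1-\Psi_0)\Psi_1^{m-1-j}
=\sum_{j=0}^{m-1}(1-p)^j\calR^j(\Psi_1-\Psi_0)\Psi_1^{m-1-j}
\]
has diamond norm at most $w/p$.
We can thus take $\xi=2w+w/p=O(1/L)$.
For large $L$ we have $\xi\le\mu$, and $\xi^2/\mu=O(L^{-2})=O(\zeta^{-2})$ by \eqref{eq:zeta}.
\end{proof}

\begin{lemma}\label{lem:mask}
Every dissipator with $g=1$ satisfies $\Qd_r(\calD,L)=\Omega(\zeta^2)$.
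\end{lemma}
\begin{proof}
Use the random drift above under both hypotheses, and fix the seed of a tester with $Q$ queries.
Pad with queries of length zero so that it always makes exactly $Q$.
Modify the dissipative hypothesis by switching off $\calD$ during every query of length at most $\tau_*$.
By Lemma \ref{lem:short}, this changes the output probabilities by at most $Q\tau_*$.

An inner tile of one query overlaps no other query in positive length.
Its data have not been used before that query and are never used after it.
We may therefore generate the experiment in the following order.
When a query is chosen, sample those of its outer data that have not yet been sampled.
Then apply the channel averaged over its inner data.
For a short query, this channel is the same under both hypotheses.
For a longer query, implement it by drawing one of the three channels of Lemma \ref{lem:query} with the appropriate weights.

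Consider the transcript consisting of the sampled outer data, the indices of the chosen channels (a dummy index for short queries), and the tester's outcomes.
Given any initial segment of it, the tester's quantum state is the same under both hypotheses.
The conditional law of the next entry is therefore also the same, unless that entry is a channel index.
In that case the two laws have affinity at least $1-\delta$, where $\delta=O(\zeta^{-2})$.
By Lemma \ref{lem:affinity}, a successful tester must satisfy
\[
\frac13\le Q\tau_*+\sqrt{2Q\delta}.
\]
Hence $Q=\Omega(\zeta^2)$.
\end{proof}

\subsection{The optimal query complexities}
We can now match the upper and lower bounds.

\begin{theorem}[Unknown local dissipators]\label{thm:worst}
Fix integers $k\ge1$ and $r\ge0$, and let $0<\epsilon\le L/2$.
Suppose that $H\in\calH_r(L)$, and that $\calD$ is a $k$-local dissipator on $n$ qubits with $\dn\calD\le L$.
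The optimal number of queries for distinguishing $\calD=0$ from $\|\calD\|_F\ge\epsilon$, with success probability at least $2/3$, is
\[
\Theta\big((L/\epsilon)^{1+1/(2r+1)}\big).
\]
It is attained with total evolution time $O(1/\epsilon)$.
All constants depend only on $k$ and $r$.
\end{theorem}
\begin{proof}
The upper bounds are Lemma \ref{lem:upper}.
For the lower bound, take $\calD=\epsilon(\Ad_{Z_1}-\id)$, where $Z_1$ is the Pauli $Z$ on the first qubit.
It is $1$-local, with $\|\calD\|_F\ge\Gamma=\epsilon$ and $\dn\calD\le2\epsilon\le L$.
Now apply Lemma \ref{lem:pulses}(1).
\end{proof}

\begin{theorem}[Classification of dissipators]\label{thm:class}
Fix a dissipator $\calD\ne0$ and an integer $r\ge0$.
As $\lambda=L/\epsilon\to\infty$,
\[
\Qc_r(\epsilon\calD,L)=
\begin{cases}
\Theta(\lambda^{1+1/(2r+1)}),&\text{if $\calD$ is self-adjoint},\\
\Theta(\lambda),&\text{if $\calD$ is mixed unitary and not self-adjoint},\\
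\Theta(1),&\text{if $\calD$ is not mixed unitary},
\end{cases}
\]
and
\[
\Qd_r(\epsilon\calD,L)=
\begin{cases}
\Theta(\lambda^2/\log\lambda),&\text{if $r=0$ and $\calD$ is not self-adjoint},\\
\Theta(\lambda^{1+1/(2r+1)}),&\text{otherwise}.
\end{cases}
\]
The constants depend only on $\calD$ and $r$.
\end{theorem}
\begin{proof}
Rescale time so that the dissipator has diamond norm one.
The drift bound then becomes a constant multiple of $\lambda$.
Lemma \ref{lem:upper} with $k=n$ gives $\Qc_r\le\Qd_r=O(\lambda^\kappa)$.
If $\calD$ is self-adjoint, Lemma \ref{lem:pulses}(2) matches this bound for both tasks.

Suppose that $\calD$ is not self-adjoint.
The upper bounds for certification are Lemma \ref{lem:cert}.
They are matched by Lemma \ref{lem:pulses}(3) in the mixed-unitary case, and by $\Qc_r\ge1$ in the other case.
For detection, Lemma \ref{lem:mask} gives $\Omega(\lambda^\kappa)$ when $r\ge1$.
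When $r=0$ it gives $\Omega(\lambda^2/\log\lambda)$, which Lemma \ref{lem:haar} attains.
\end{proof}

\end{document}
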